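\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\St}{\mathbf{S}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\supp}{supp}

\title{A short proof of nonlocal stabilization by starting control
for the normal equation of the Helmholtz system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the normal parabolic equation associated with the Helmholtz
system on the three-dimensional torus. Fursikov and Osipova proved that
every divergence-free, zero-mean initial datum of class $H^{1/2}$ can be
stabilized to zero by adding a large multiple of one fixed field supported
in a prescribed parallelepiped. Their argument rests on a difficult lower
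bound, due to Fursikov and Shatina, for a cubic functional of the heat flow
of that field. We choose a different field, for which this functional is a
product of three series with nonnegative terms. This gives a short,
self-contained proof of the stabilization theorem. The new control is
smooth, and it also stabilizes divergence-free, zero-mean data of class $L_2$.
\end{abstract}

\section{Introduction}

This paper concerns nonlocal stabilization, that is, stabilization of
initial data of arbitrary size, for a model of the 3D Navier--Stokes system.
(The local theory is surveyed in \cite{FK}.) The vorticity $\omega$ of a
viscous incompressible fluid obeys the Helmholtz system. Keeping only the
component of its nonlinear term that is collinear to $\omega$ in $L_2$, one
obtains the \emph{normal parabolic equation} (NPE). Equations of this type
were introduced by Fursikov, who solved them explicitly and showed that some
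solutions blow up in finite time; see \cite{F2}, \cite{F4}.

The problem of stabilization by starting control is the following. Fix a
parallelepiped
\begin{equation}\label{box}
\Pi=[a_1,b_1]\times[a_2,b_2]\times[a_3,b_3]\subset
\T^3=(\mathbb{R}/2\pi\mathbb{Z})^3,\qquad a_j<b_j .
\end{equation}
Given a divergence-free field $y_0$ with zero mean, one seeks a field $u_0$
of the same kind, supported in $\Pi$, for which the solution $y$ of NPE
starting from $y_0+u_0$ is global and satisfies, with some $\alpha>1$,
\begin{equation}\label{stab}
\|y(t)\|_{L_2(\T^3)}\le\alpha\|y_0+u_0\|_{L_2(\T^3)}\,\e^{-t}
\qquad\forall t>0.
\end{equation}

The one-dimensional analogue was treated in \cite{F5}, and its key estimate
was simplified in \cite{FSh}. Fursikov and Shatina \cite{FSh16} solved the
three-dimensional problem with a control $u_0=Fy_0-\lambda u$, where $F$ is a
linear feedback operator, $\lambda$ is large and $u$ depends only on $\Pi$.
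Fursikov and Osipova \cite[Theorem 3.1]{FO} then solved it with
$u_0=-\lambda u$, for $y_0$ of class $H^{1/2}$. Both proofs depend on the
inequality
\begin{equation}\label{old}
\int_{\T^3}(\St(t)u,\nabla)\curl^{-1}\St(t)u\cdot\St(t)u\,dx
>\beta\e^{-18t}\qquad\forall t\ge0,
\end{equation}
where $\St(t)$ is the heat semigroup, $\beta>0$, and $u$ is built from
truncated trigonometric polynomials. Its proof takes up most of the 56-page
article \cite{FSh16} and also uses \cite{F5}, \cite{FSh}. We know of no earlier
proof of the stabilization theorem that avoids it.

Our aim is to prove the theorem of \cite{FO} without these results. The
theorem leaves the choice of $u$ free, and we take a multiple of
\begin{equation}\label{U}
U[f]=\curl\curl\bigl(0,\,0,\,
\partial_1(\partial_2+\partial_3)[f(x_1)f(x_2)f(x_3)]\bigr),
\end{equation}
where $f$ is an even bump function with nonnegative Fourier coefficients.
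The heat flow preserves the form \eqref{U} and the signs of these
coefficients. For fields of this form the integral in \eqref{old} splits into
three one-dimensional factors, and each of them is a sum of nonnegative terms.
We thus get \eqref{old} for the new field, even with $\e^{-10t}$ in place of
$\e^{-18t}$. We do not reprove \eqref{old} for the field of \cite{FSh16}.
Stabilization then follows by homogeneity and continuity, which replace the
perturbation estimates, the differential inequality and the small-data
argument of \cite{FO}.

Several ingredients come from earlier work. The explicit formula for solutions
is from \cite{F2}, \cite{F4}. The strategy of adding a large multiple of a
field satisfying a bound like \eqref{old} is from \cite{F5}, \cite{FSh16}.
Taking $\curl\curl$ of a potential with one nonzero component, and then
separating variables, is also done in \cite[Section 4]{FSh16}. The observation
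that a sign is needed only on a bounded time interval is from \cite{FO}.
Nonnegativity of the Fourier transform is a familiar source of lower bounds
for Navier--Stokes type models (see \cite{MS}), and convolution squares are
the classical way to combine it with small support. What is new here is the
field \eqref{U} and the product formula \eqref{product} below.

Section 2 defines NPE and proves the two known facts about it that we use.
Section 3 contains the statement and proof of the stabilization theorem.

\section{The parabolic equation of normal type}

\subsection{Function spaces and definition of NPE}

For $s\in\mathbb{R}$, let $V^s$ be the space of real divergence-free vector
fields $w=\sum_{k\in\mathbb{Z}^3\setminus\{0\}}\hat w(k)\e^{\mathrm{i}(k,x)}$
on $\T^3$ such that
\[
\|w\|_s^2=(2\pi)^3\sum_{k\ne0}|k|^{2s}|\hat w(k)|^2<\infty .
\]
Thus $\|\cdot\|_0$ is the $L_2$ norm, and $\|w\|_s$ is nondecreasing in $s$. The
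operator $\curl:V^{s+1}\to V^s$ is invertible. Its inverse acts by
$\hat w(k)\mapsto\mathrm{i}k\times\hat w(k)/|k|^2$, so that
$\|\nabla\curl^{-1}w\|_s=\|w\|_s$.

The heat semigroup $\St(t)$ multiplies $\hat w(k)$ by $\e^{-|k|^2t}$. It is a
strongly continuous semigroup of injective contractions on each $V^s$, and
$\|\St(t)w\|_0\le\e^{-t}\|w\|_0$. Bounding $r^s\e^{-r^2t}$ for $r\ge1$, we get
for $0\le s\le3/2$
\begin{equation}\label{heat}
\|\St(t)w\|_s\le t^{-s/2}\|w\|_0\quad(t>0),\qquad
\|\St(t)w\|_s\le\e^{-t}\|w\|_0\quad(t\ge1).
\end{equation}

For fields in $V^{1/2}$ put
\begin{gather*}
\Psi(w_1,w_2,w_3)=\int_{\T^3}(w_1,\nabla)\curl^{-1}w_2\cdot w_3\,dx,\qquad
\Psi(w)=\Psi(w,w,w),\\
\Phi(w)=\Psi(w)/\|w\|_0^2\quad(w\ne0),\qquad\Phi(0)=0 .
\end{gather*}
Note that
\begin{equation}\label{hom}
\Phi(\mu w)=\mu\,\Phi(w)\qquad\forall\mu\in\mathbb{R}.
\end{equation}
The Helmholtz system is
$\partial_t\omega-\Delta\omega=(\omega,\nabla)v-(v,\nabla)\omega$ with
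$v=\curl^{-1}\omega$. The $L_2$-orthogonal projection of its right-hand side
on the line spanned by $\omega$ is $\Phi(\omega)\omega$. Accordingly, NPE is the
equation
\begin{equation}\label{npe}
\partial_ty-\Delta y-\Phi(y)y=0,\qquad x\in\T^3 .
\end{equation}

\subsection{Bounds for the functionals $\Psi$ and $\Phi$}

\begin{lemma}[cf.\ {\cite[Section 2]{FO}}]\label{bounds}
There is a constant $c>0$ such that, for $w_1,w_2,w_3\in V^{1/2}$,
\begin{equation}\label{tri}
|\Psi(w_1,w_2,w_3)|\le c\|w_1\|_{1/2}\|w_2\|_{1/2}\|w_3\|_{1/2},
\end{equation}
and, for $w\in V^0$,
\begin{equation}\label{tail}
|\Phi(\St(t)w)|\le c\,t^{-3/4}\|w\|_0\ \ (t>0),\qquad
|\Phi(\St(t)w)|\le c\,\e^{-t}\|w\|_0\ \ (t\ge1).
\end{equation}
In particular, $\Phi$ is continuous on $V^{1/2}\setminus\{0\}$.
\end{lemma}

\begin{proof}
H\"older's inequality and the Sobolev embedding
$H^{1/2}(\T^3)\subset L_3(\T^3)$ give \eqref{tri}. Since
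$\|w\|_{1/2}^3\le\|w\|_0^2\|w\|_{3/2}$, it follows that
$|\Phi(w)|\le c\|w\|_{3/2}$. Now \eqref{heat} with $s=3/2$ gives \eqref{tail}.
\end{proof}

\subsection{Explicit formula and unique solvability}

By a \emph{solution} on $[0,T]$ we mean a function
$y\in C([0,T];V^0)\cap L_2(0,T;V^1)$ that satisfies \eqref{npe} in the sense
of distributions. The nonlinear term is integrable, because \eqref{tri} and
$\|y\|_{1/2}^2\le\|y\|_0\|y\|_1$ imply
\begin{equation}\label{integrable}
|\Phi(y)|\,\|y\|_0\le c\|y\|_0^{1/2}\|y\|_1^{3/2}.
\end{equation}
A \emph{global} solution is a solution on every $[0,T]$. The papers
\cite{FSh16}, \cite{FO} use the smaller class of solutions that belong to
\[
W_T=L_2(0,T;V^1)\cap H^1(0,T;V^{-1})
\]
and satisfy $y(t)\ne0$ for all $t$. For data in $V^{1/2}$ the next lemma gives
existence and uniqueness in both classes.

\begin{lemma}[cf.\ \cite{F2}, \cite{F4}]\label{formula}
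Let $\omega_0\in V^0\setminus\{0\}$, and suppose that the function
\[
D(t)=1-\int_0^t\Phi(\St(\tau)\omega_0)\,d\tau
\]
satisfies $\inf_{t\ge0}D(t)>0$. Then
\begin{equation}\label{explicit}
y(t)=\St(t)\omega_0/D(t)
\end{equation}
is, on every $[0,T]$, the unique solution of \eqref{npe} with $y(0)=\omega_0$.
It is nonzero for all $t$. If $\omega_0\in V^{1/2}$, then $y\in W_\infty$.
\end{lemma}

\begin{proof}
By \eqref{tail}, $D$ is absolutely continuous. The function \eqref{explicit}
is nonzero for all $t$ and lies in $C([0,\infty);V^0)\cap L_2(0,\infty;V^1)$.
By \eqref{hom},
\[
\partial_ty-\Delta y=D^{-2}\,\Phi(\St(t)\omega_0)\,\St(t)\omega_0=\Phi(y)y .
\]
If $\omega_0\in V^{1/2}$, then $\Phi(y(t))$ is bounded on $[0,\infty)$ by
Lemma \ref{bounds}, and so $\partial_ty\in L_2(0,\infty;V^{-1})$.

Let $z$ be any solution with $z(0)=\omega_0$, and let $[0,t_1]$ be an interval
on which $z(t)\ne0$. By \eqref{integrable}, $\Phi(z)\in L_1(0,t_1)$. The Fourier
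coefficients of $z$ satisfy $\partial_t\hat z=(\Phi(z)-|k|^2)\hat z$. Hence
$z(t)=r(t)\St(t)\omega_0$, where $r(t)=\exp\int_0^t\Phi(z)\,d\tau$. By
\eqref{hom}, $(1/r)'=-\Phi(z)/r=-\Phi(\St(t)\omega_0)$. Thus $1/r=D$ and $z=y$
on $[0,t_1]$. Finally, $z$ has no first zero $t_*$, since continuity would give
$z(t_*)=y(t_*)\ne0$.
\end{proof}

\section{Stabilization of NPE by starting control}

\subsection{Statement of the main result}

We consider equation \eqref{npe} with the initial condition
\begin{equation}\label{init}
y(0)=y_0+u_0,\qquad u_0=-\lambda u .
\end{equation}

\begin{theorem}\label{main}
For every parallelepiped \eqref{box} there exist constants $K,\gamma>0$ and a
field $u\in V^0\cap(C^\infty(\T^3))^3$, with $\supp u\subset\Pi$ and
$\|u\|_0=1$, that have the following properties.
\begin{itemize}
\item[\rm(i)] If $y_0\in V^{1/2}$ and $\lambda>K\|y_0\|_{1/2}$, then problem
\eqref{npe}, \eqref{init} has a unique global solution. It belongs to
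$W_\infty$, is nonzero for all $t$, and satisfies
\begin{equation}\label{decay}
\|y(t)\|_0\le\frac{\|y_0+u_0\|_0\,\e^{-t}}{1+\gamma\lambda\min(t,1)}
\qquad\forall t\ge0 .
\end{equation}
\item[\rm(ii)] If $y_0\in V^0$ and $\alpha>1$, then there is
$\lambda_0=\lambda_0(\Pi,\|y_0\|_0,\alpha)>0$ such that for $\lambda>\lambda_0$
problem \eqref{npe}, \eqref{init} has a unique global solution, and this
solution satisfies \eqref{stab}.
\end{itemize}
\end{theorem}

Part (i) contains \cite[Theorem 3.1]{FO}: the control is bounded and supported
in $\Pi$, and \eqref{decay} implies \eqref{stab} for every $\alpha\ge1$.
Part (ii) is a supplement. It covers the data allowed in \cite{FSh16}, without
the term $Fy_0$.

\subsection{The control and the main preliminary result}

Equation \eqref{npe} is invariant under translations in $x$, so we may assume
that $\Pi\supset[-\rho,\rho]^3$ with $0<\rho\le1$. Choose a smooth, even,
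nonnegative function $\eta\not\equiv0$ on $\T=\mathbb{R}/2\pi\mathbb{Z}$
supported in $[-\rho/2,\rho/2]$, and set
\begin{equation}\label{f}
f=\eta*\eta .
\end{equation}
Then $f$ is smooth, even and supported in $[-\rho,\rho]$. Its Fourier
coefficients $c_k=\hat f(k)$ satisfy
\begin{equation}\label{ck}
c_k=c_{-k}=\frac1{2\pi}\Bigl(\int_{-\rho/2}^{\rho/2}\eta(x)\cos kx\,dx\Bigr)^2\ge0,
\qquad c_0,c_1,c_2>0 .
\end{equation}
The strict inequalities hold because $\cos kx>0$ for $|k|\le2$, $|x|\le1/2$.

The field $U[f]$ defined by \eqref{U} is smooth and supported in
$[-\rho,\rho]^3$. Being a curl, it belongs to $V^0$.

\begin{theorem}\label{key}
For the function \eqref{f} there is $\beta>0$ such that
\[
\Psi(\St(t)U[f])\ge\beta\e^{-10t}\qquad\forall t\ge0 .
\]
\end{theorem}

In particular $U[f]\ne0$. The field in Theorem \ref{main} will be
\begin{equation}\label{u}
u=U[f]/\|U[f]\|_0 .
\end{equation}

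\subsection{The first step: proof of Theorem \ref{key}}

\begin{lemma}\label{identity}
If $f$ is any smooth real even function on $\T$ and $g=-f''$, then
\begin{equation}\label{product}
\Psi(U[f])=\frac34\int_\T g^3\,dx\int_\T f^2g\,dx\int_\T fg^2\,dx .
\end{equation}
\end{lemma}

\begin{proof}
Put $a=f'(x_1)$, $H=f(x_2)f(x_3)$ and $G=H_2+H_3$, where subscripts of $G$ and
$H$ denote partial derivatives. The potential in \eqref{U} is $aG$. Hence the
fields $\omega=U[f]$ and $v=\curl^{-1}\omega=\curl(0,0,aG)$ are
\[
v=(aG_2,\,-a'G,\,0),\qquad\omega=(a'G_3,\;aG_{23},\;-a''G-aG_{22}),
\]
and direct substitution gives
\[
(\omega,\nabla)v=\bigl(a'^2G_2G_3-aa''GG_{23},\ \
aa'(G_3G_{22}-G_2G_{23}),\ \ 0\bigr).
\]
Take the scalar product with $\omega$ and integrate. The second component
contributes nothing, because its dependence on $x_1$ is through the factor
$a^2a'=(a^3/3)'$. Therefore
\[
\Psi(\omega)=\int_\T a'^3\int_{\T^2}G_2G_3^2-\int_\T aa'a''\int_{\T^2}GG_3G_{23}.
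\]
Integration by parts gives $\int aa'a''=-\frac12\int a'^3$ and
$\int GG_3G_{23}=-\frac12\int G_2G_3^2$. Since $a'=-g$, we obtain
\begin{equation}\label{half}
\Psi(\omega)=-\frac34\int_\T g^3\int_{\T^2}G_2G_3^2 .
\end{equation}

Next, $G_2G_3^2=(H_{22}+H_{23})(H_{33}+H_{23})^2$. In the variable $x_2$ the
functions $H_{22}$, $H_{33}$ are even and $H_{23}$ is odd, so
\[
\int_{\T^2}G_2G_3^2=\int_{\T^2}
\bigl(H_{22}H_{33}^2+H_{22}H_{23}^2+2H_{33}H_{23}^2\bigr).
\]
After separation of variables, each of the last two terms contains the factor
$\int_\T f''f'^2=0$. The first term gives
$\int f^2f''\int ff''^2=-\int f^2g\int fg^2$. Substituting this in
\eqref{half} proves \eqref{product}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{key}]
The heat semigroup commutes with derivatives and acts on $f(x_1)f(x_2)f(x_3)$
factor by factor. Hence $\St(t)U[f]=U[f_t]$, where the even function $f_t$ and
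the function $g_t=-f_t''$ have Fourier coefficients
\[
\hat f_t(k)=c_k\e^{-k^2t}\ge0,\qquad\hat g_t(k)=k^2c_k\e^{-k^2t}\ge0 .
\]
For smooth functions $p,q,r$ on $\T$,
\[
\int_\T pqr\,dx=2\pi\sum_{k+l+m=0}\hat p(k)\hat q(l)\hat r(m).
\]
If each of $p,q,r$ is $f_t$ or $g_t$, all terms of this series are nonnegative.
Keep only $(k,l,m)=(1,1,-2)$ for the first integral below, and only
$(k,l,m)=(0,1,-1)$ for the other two:
\[
\int_\T g_t^3\ge8\pi c_1^2c_2\e^{-6t},\qquad
\int_\T f_t^2g_t\ge2\pi c_0c_1^2\e^{-2t},\qquad
\int_\T f_tg_t^2\ge2\pi c_0c_1^2\e^{-2t}.
\]
Lemma \ref{identity}, applied to $f_t$, now gives the claim with
$\beta=24\pi^3c_0^2c_1^6c_2$, which is positive by \eqref{ck}.
\end{proof}

\subsection{The second step: proof of Theorem \ref{main}}

Let $u$ be the field \eqref{u}. For $\lambda>0$ write
\[
y_0+u_0=-\lambda w,\qquad w=u-y_0/\lambda .
\]
By \eqref{hom}, the denominator in \eqref{explicit} for $\omega_0=y_0+u_0$ is
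\begin{equation}\label{D}
D(t)=1+\lambda\int_0^t\Phi(\St(\tau)w)\,d\tau .
\end{equation}
By Theorem \ref{key}, the continuous function $\varphi(t)=\Phi(\St(t)u)$ is
positive on $[0,\infty)$. With $c$ from Lemma \ref{bounds}, fix $\gamma>0$ and
$T\ge1$ such that
\[
4\gamma=\min_{0\le t\le1}\varphi(t),\qquad2c\,\e^{-T}\le\gamma .
\]
Then \eqref{tail} gives
\begin{equation}\label{far}
\int_T^\infty|\Phi(\St(t)w)|\,dt\le\gamma\qquad\text{whenever }\|w\|_0\le2 .
\end{equation}

\begin{proof}[Proof of part {\rm(i)}]
The map $(t,w)\mapsto\Phi(\St(t)w)$ is continuous on
$[0,T]\times(V^{1/2}\setminus\{0\})$. Since $[0,T]$ is compact and $\varphi>0$,
there is $\delta\in(0,1)$ such that $\|w-u\|_{1/2}<\delta$ implies
\begin{equation}\label{near}
\Phi(\St(t)w)\ge\varphi(t)/2\qquad\forall t\in[0,T].
\end{equation}
Put $K=1/\delta$. If $\lambda>K\|y_0\|_{1/2}$, then $\|w-u\|_{1/2}<\delta$, and in
particular $0<\|w\|_0\le2$. By \eqref{near}, the integrand in \eqref{D} is at
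least $2\gamma$ on $[0,1]$ and is positive on $[1,T]$. By \eqref{far}, the times
beyond $T$ reduce the integral by at most $\gamma$. Hence
\[
D(t)\ge1+\gamma\lambda\min(t,1)\qquad\forall t\ge0 .
\]
All assertions now follow from Lemma \ref{formula} and the bound
$\|\St(t)\omega_0\|_0\le\e^{-t}\|\omega_0\|_0$.
\end{proof}

This completes the proof of the theorem of \cite{FO}. For data in $V^0$, only
\eqref{near} has to be modified.

\begin{proof}[Proof of part {\rm(ii)}]
Put $h=w-u=-y_0/\lambda$ and $\varepsilon=\|h\|_0$. Take $\lambda$ so large that
$\varepsilon\le\frac12\|\St(T)u\|_0$. Then $0<\|w\|_0\le2$, and
\[
\|\St(t)w\|_0^{-2}=\|\St(t)u\|_0^{-2}+O(\varepsilon),\qquad0\le t\le T .
\]
Here and below, the constants depend only on $u$ and $T$.

Expand $\Psi(\St(t)u+\St(t)h)$ by trilinearity. The terms with exactly one
argument $\St(t)h$ are $O(\varepsilon)$ by the Cauchy--Schwarz inequality, since
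$\St(t)u$ and $\nabla\curl^{-1}\St(t)u$ are bounded on $[0,T]\times\T^3$. The
terms with two or three such arguments are $O(\varepsilon^2t^{-3/4})$ on $(0,T]$
by \eqref{tri}, since $\|\St(t)h\|_{1/2}\le\varepsilon t^{-1/4}$ by \eqref{heat}.
Consequently, for small $\varepsilon$ and $0<t\le T$,
\[
\Phi(\St(t)w)\ge\varphi(t)-C\varepsilon-C\varepsilon^2t^{-3/4}
\ge\varphi(t)/2-C\varepsilon^2t^{-3/4}.
\]
Using this in place of \eqref{near}, we get for all $t\ge0$
\[
D(t)\ge1-4CT^{1/4}\lambda\varepsilon^2=1-4CT^{1/4}\|y_0\|_0^2/\lambda .
\]
For large $\lambda$ the right-hand side is at least $1/\alpha$, and
Lemma \ref{formula} gives the result.
\end{proof}

\begin{remark}
In part {\rm(i)} we have $\|y(0)\|_0\le2\lambda$. Since
$1-\e^{-16t}\le16\min(t,1)$, estimate \eqref{decay} implies
\[
\|y(t)\|_0\le\frac{\|y(0)\|_0\,\e^{-t}}
{1+\frac{\gamma}{32}\|y(0)\|_0(1-\e^{-16t})}\qquad\forall t\ge0 .
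\]
A bound of this form is proved in \cite[Theorem 3.3]{FO}, for the control used
there, on a finite time interval and with a threshold for $\lambda$ that depends
on the interval. Here one threshold serves for all times.
\end{remark}

\end{document}
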